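\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{A short regret analysis for bandits with approximately linear losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cheng, Hatano and Takimoto state an expected and a high-probability regret
bound for SCRiBLe with lifting, for losses within $\epsilon$ of linear
functions. We prove the expected bound, with the same algorithm and constants,
from one elementary inequality and the homogeneity of the barrier. The
high-probability bound is false as stated. We derive it in a few lines when
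$\epsilon$ is at least of order $T^{-1/2}$, and give counterexamples below this
order, including $\epsilon=0$. A different algorithm attains it for every
$\epsilon$, up to a constant factor.
\end{abstract}

\section{Introduction}
In bandit optimization, a player picks points $y_1,\dots,y_T$ from a convex set
$\K\subseteq\Real^d$, one per round. An adversary supplies loss functions
$f_1,\dots,f_T$, and round $t$ reveals only the number $f_t(y_t)$. The player
is judged by the regret
\[
\Reg=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\K}\sum_{t=1}^T f_t(x).
\]

For linear losses, the SCRiBLe algorithm of Abernethy et al.~\cite{ahr} has
expected regret $\mathcal{O}(d\sqrt{\nu T\ln T})$, where $\nu$ is the parameter
of its barrier. Cheng et al.~\cite{cht} allow each linear loss to be perturbed
by up to $\epsilon$ after the action is seen. For a lifted version of SCRiBLe,
they state a bound in expectation (their Theorem~1) and a bound with high
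probability (their Theorem~2).

This paper simplifies their analysis and corrects the second statement.
\begin{enumerate}
\item We prove their Theorem~1 in full, for every normal barrier and with the
same constants. The proof, in Sections~5.1--5.3, starts from the definition of
the barrier and quotes no result on barriers or online learning.
\item Their Theorem~2 cannot be proved in full, because it is false. We prove
it, with confidence $1-\gamma$, whenever $2\epsilon^2T\ge\nu\ln(1/\gamma)$. We
show that it fails for $\epsilon=0$ and for $T^{-1}\ll\epsilon\ll T^{-1/2}$.
\item As a supplement, the appendix gives an algorithm with closed-form updates
that meets their high-probability bound for every $\epsilon$, within a factor
of five.
\end{enumerate}

\section{Related Work}
The barrier facts that we use are classical~\cite{nesterov,nn}, and we include
their short proofs. Regret bounds for follow-the-regularized-leader (FTRL) with
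a self-concordant regularizer are also well known~\cite{ahr,tll}. Lee et
al.~\cite{llwz} introduced the lifting, and used inequality~(\ref{eq:cone})
below to control the local norm of the comparator.

Unbiased loss estimates do not by themselves give high-probability guarantees.
For example, Exp3 can have linear regret with constant
probability~\cite[Section~11.5]{ls}. Our counterexamples show a similar effect
for SCRiBLe. Known remedies include biased estimates~\cite{ar,zl} and
increasing learning rates~\cite{llwz}. For linear losses on the ball,
Mayo~\cite{mayo} obtains $\widetilde O(\sqrt{dT})$ regret with high
probability. Other algorithms achieve a linear dependence on the amount of
perturbation~\cite{dg,ltww,lwz}. These results do not cover the algorithm
of~\cite{cht}.

\subsection{Comparison to Cheng et al.~\cite{cht}}
The proof of the expected bound in~\cite{cht} uses eight lemmas, five of them
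quoted from other work. The extended version~\cite{cht2} follows the same route
without lifting. We keep their idea that shrinking the domain limits the bias
caused by the perturbations. The differences are as follows.
\begin{enumerate}
\item One geometric step: They use separate theorems on Minkowski functions for
the range of the barrier and for the local distance to the comparator. We read
both bounds off a single cone inclusion.
\item No localization of the iterates: They first prove that consecutive
iterates are close. Our one-step inequality holds however far the iterate
moves. It also covers iterates on the boundary of the shrunk set.
\item One random sum: We treat the sampling noise, the estimation noise and the
bias together. Taking the mean gives the first theorem, and the
Azuma--Hoeffding inequality gives the corrected second theorem.
\end{enumerate}

\section{Preliminaries}
We fix notation and recall the setting of~\cite{cht}.

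\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. The local norm of a barrier $\R$ at $x$ is
$\|h\|_x=(h^\top\nabla^2\R(x)h)^{1/2}$. For $x\in\Real^d$ we write $x'=(x,1)$,
and $e_{d+1}=(0,\dots,0,1)$. Expectation given the first $t-1$ rounds is
denoted by $\E_t$.

\subsection{Problem Setting}
The action set is $\K=\{x\in\Real^d:\|x\|\le D\}$ with $D\ge1$. For
$\delta\in(0,1)$, put
\[
\Psi=\{(x,s):\|x\|\le sD\},\qquad
\K'_\delta=\{(x,1):\|x\|\le(1-\delta)D\}.
\]
The losses are $f_t(x)=\theta_t^\top x+\sigma_t(x)$, where
$\|\theta_t\|\le G$, and $|\sigma_t|\le\epsilon<1$ and $|f_t|\le1$ on $\K$. The
vectors $\theta_t$ are fixed in advance. The perturbation $\sigma_t$ may depend
on the past and on the action $y_t$. Note that $\Reg\le2T$ always.

\section{Main Results}
We recall the algorithm, state the two upper bounds, and outline their proof.

\subsection{SCRiBLe with lifting}
\begin{algorithm}[h]
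\caption{SCRiBLe with lifting~\cite{cht}}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\eta>0$, $\delta\in(0,1)$, a $\nu$-normal barrier $\R$ on $\Psi$
\For{$t=1,\dots,T$}
\State Let $x'_t$ minimize $\Phi_t(z)=\R(z)+\eta\sum_{s<t}g_s^\top z$ over
$\K'_\delta$.
\State Let $\A_t=[\nabla^2\R(x'_t)]^{-1/2}$.
\State Draw a uniform unit vector $\mu_t$ orthogonal to $\A_te_{d+1}$.
\State Play $y_t$, where $y'_t=x'_t+\A_t\mu_t$, and set
$g_t=d f_t(y_t)\A_t^{-1}\mu_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

We always use the parameters of~\cite{cht},
\[
\eta=\frac{\sqrt{\nu\ln(1/\delta)}}{2d\sqrt T},\qquad
\delta=\begin{cases}1/T^2,&\epsilon=0,\\ \sqrt\epsilon,&\epsilon>0.\end{cases}
\]
The requirement $\delta<1$ means that $T\ge2$ if $\epsilon=0$. The two bounds
stated in~\cite{cht} are
\begin{align*}
B&=4d\sqrt{\nu T\ln\tfrac1\delta}
 +2dT(\nu+2\sqrt\nu)\tfrac{1-\delta}{\delta}\epsilon+\delta GDT+2T\epsilon,\\
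B_\gamma&=B+C\Big(2GD\ln\tfrac C\gamma+(1+\epsilon)\sqrt{8T\ln\tfrac C\gamma}\Big),
\end{align*}
where $\gamma\in(0,1)$ and $C=\lceil\ln GD\rceil\lceil\ln((GD)^2T)\rceil$.
Whenever we refer to $B_\gamma$ we assume $GD>1$, so that $C\ge1$.

\begin{theorem}\label{thm:exp}
Algorithm~\ref{alg:main} satisfies $\E[\Reg]\le B$.
\end{theorem}

\begin{theorem}\label{thm:hp}
If $2\epsilon^2T\ge\nu\ln(1/\gamma)$, then with probability at least $1-\gamma$
Algorithm~\ref{alg:main} satisfies
\[
\Reg\le B+(1+\epsilon)\sqrt{2T\ln(1/\gamma)},
\]
and in particular $\Reg\le B_\gamma$.
\end{theorem}

In~\cite{cht}, the bound $B_\gamma$ is asserted with no condition on
$\epsilon$. Section~\ref{sec:lower} shows that a condition of this order is
necessary.

\subsection{Analysis}
For a fixed comparator $u$ with $u'\in\K'_\delta$, we split the linear regret
in two:
\begin{equation}\label{eq:split}
\sum_{t=1}^T\theta_t^\top(y_t-u)
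=\underbrace{\sum_{t=1}^Tg_t^\top(x'_t-u')}_{\textsc{Reg-Term}}
+\underbrace{\sum_{t=1}^TX_t}_{\textsc{Deviation-Term}},
\end{equation}
where $X_t=\theta_t^\top(y_t-u)+g_t^\top(u'-x'_t)$. The first term is
controlled on every run by the range of $\R$ on $\K'_\delta$. The mean and the
size of $X_t$ are controlled by $\|u'-x'_t\|_{x'_t}$. Lemma~\ref{lem:geo}
bounds both quantities in terms of
\[
\rho=2(1-\delta)/\delta .
\]

\section{Proof}
We prove one inequality for the barrier, draw two consequences from it, and
then prove the theorems.

\subsection{$\nu$-normal barrier}
\begin{definition}
Let $\nu\ge1$. A $\nu$-normal barrier on $\Psi$ is a $C^3$ function $\R$ on
$\mathrm{int}\,\Psi$ with positive definite Hessian that tends to infinity at
the boundary and satisfies
\[
|\nabla^3\R(x)[h,h,h]|\le2\|h\|_x^3,\qquad \R(sx)=\R(x)-\nu\ln s
\]
for all $x\in\mathrm{int}\,\Psi$, $h\in\Real^{d+1}$ and $s>0$.
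\end{definition}
Differentiating the last identity at $s=1$ gives $-\nabla\R(x)^\top x=\nu$.

\begin{lemma}[see~\cite{nesterov}]\label{lem:sc}
If $x,x+h\in\mathrm{int}\,\Psi$ and $r=\|h\|_x$, then
\[
\R(x+h)\ge\R(x)+\nabla\R(x)^\top h+r-\ln(1+r).
\]
\end{lemma}
\begin{proof}
Let $h\ne0$ and $\phi(s)=\R(x+sh)$. Since $|\phi'''|\le2(\phi'')^{3/2}$, the
function $(\phi'')^{-1/2}$ is $1$-Lipschitz. Hence
$\phi''(s)\ge r^2/(1+sr)^2$ on $[0,1]$. Integrate twice. \qed
\end{proof}
If $\|h\|_x=1$, the same Lipschitz property gives $\phi''(s)\le(1-s)^{-2}$, so
$\phi$ cannot blow up before $s=1$ and $x+h\in\Psi$. Thus the actions $y_t$ lie
in $\K$.

\subsection{Useful lemmas}
\begin{lemma}\label{lem:geo}
For all $x,z\in\K'_\delta$, we have $\|z-x\|_x\le\nu\rho$ and
$\R(z)-\R(x)\le\nu\ln(1+\rho)$.
\end{lemma}
\begin{proof}
For $w,k\in\mathrm{int}\,\Psi$, homogeneity gives
$\R(w+sk)=\R(k+w/s)-\nu\ln s=o(s)$ as $s\to\infty$. Apply Lemma~\ref{lem:sc} at
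$w$ with $h=sk$, divide by $s$ and let $s\to\infty$. This gives
\begin{equation}\label{eq:cone}
\|k\|_w\le-\nabla\R(w)^\top k ,
\end{equation}
which extends to all $k\in\Psi$ by continuity. In particular, $\R$ is
nonincreasing along every direction in $\Psi$.

Let $h=z-x$. The key observation is that
\[
\rho w\pm h\in\Psi\qquad\text{for every }w\in\K'_\delta .
\]
Indeed, the last coordinate is $\rho$, and the first $d$ coordinates have norm
at most $(\rho+2)(1-\delta)D=\rho D$. Taking $w=x$ and using~(\ref{eq:cone}),
\[
2\|h\|_x\le\|\rho x+h\|_x+\|\rho x-h\|_x\le-2\rho\nabla\R(x)^\top x=2\nu\rho .
\]
Taking $w=z$ and using monotonicity,
\[
\R(z)-\nu\ln(1+\rho)=\R((1+\rho)z)=\R\big(x+(\rho z+h)\big)\le\R(x).
\]
This proves both claims. \qed
\end{proof}

\begin{lemma}\label{lem:ftrl}
If $\eta d\le1/2$, then on every run and for every $u'\in\K'_\delta$,
\[
\sum_{t=1}^Tg_t^\top(x'_t-u')\le\frac{\nu\ln(1+\rho)}{\eta}+\eta d^2T .
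\]
\end{lemma}
\begin{proof}
Define $x'_{T+1}$ as in the algorithm. Let $a=\eta d$, $h=x'_{t+1}-x'_t$ and
$r=\|h\|_{x'_t}=\|\A_t^{-1}h\|$. Then $|\eta g_t^\top h|\le ar$, and
$\nabla\Phi_t(x'_t)^\top h\ge0$ by the optimality of $x'_t$.
Lemma~\ref{lem:sc} also holds for $\Phi_t$, since $\Phi_t-\R$ is linear. Hence
\[
\Phi_{t+1}(x'_{t+1})-\Phi_t(x'_t)-\eta g_t^\top x'_t
\ge(1-a)r-\ln(1+r)\ge a+\ln(1-a)\ge-a^2 ,
\]
where we minimized over $r\ge0$ and then used $a\le1/2$. Summing over $t$ and
using $\Phi_{T+1}(x'_{T+1})\le\Phi_{T+1}(u')$ gives
\[
\eta\sum_{t=1}^Tg_t^\top(x'_t-u')\le\R(u')-\R(x'_1)+a^2T .
\]
Now apply Lemma~\ref{lem:geo}. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
The first term of $B$ equals $8\eta d^2T$, so $B\ge2T$ if $\eta d>1/2$. If
$\delta>1/2$, then $\epsilon=\delta^2$ and
$B\ge(6\delta(1-\delta)+2\delta^2)T\ge2T$. Since $\Reg\le2T$, we may assume
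$\eta d\le1/2$ and $\delta\le1/2$.

Then $\delta^3(2-\delta)^4\le2(3/4)^3<1$, so
$1+\rho=(2-\delta)/\delta\le\delta^{-7/4}$. As
$\nu\ln(1/\delta)/\eta=4\eta d^2T$, Lemma~\ref{lem:ftrl} bounds the
\textsc{Reg-Term} by $8\eta d^2T$.

Let $x^\circ$ minimize $\sum_t\theta_t^\top x$ over $\K$, and let
$u=(1-\delta)x^\circ$. This point is not random. Dropping the perturbations
costs at most $2T\epsilon$, and replacing $x^\circ$ by $u$ costs at most
$\delta GDT$. So~(\ref{eq:split}) gives, on every run,
\begin{equation}\label{eq:path}
\Reg\le B-d(\nu+2\sqrt\nu)\rho\epsilon T+\sum_{t=1}^TX_t .
\end{equation}

Put $v_t=\A_t^{-1}(u'-x'_t)$. By the definition of $g_t$ and
Lemma~\ref{lem:geo},
\begin{equation}\label{eq:X}
X_t=\theta_t^\top(y_t-u)+d f_t(y_t)\,\mu_t^\top v_t,\qquad\|v_t\|\le\nu\rho .
\end{equation}
The vector $v_t$ is orthogonal to $\A_te_{d+1}$, so it lies in the
$d$-dimensional subspace from whose unit sphere $\mu_t$ is drawn. By symmetry,
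$\E_t[\mu_t]=0$ and $d\,\E_t[\mu_t\mu_t^\top]v_t=v_t$. Multiplying by $\A_t$
gives $\E_t[y_t]=x_t$ and $d\,\E_t[y_t\,\mu_t^\top v_t]=u-x_t$. The linear part
of $f_t$ therefore cancels in the mean of~(\ref{eq:X}), leaving
\begin{equation}\label{eq:mean}
\E_t[X_t]=d\,\E_t[\sigma_t(y_t)\,\mu_t^\top v_t]\le d\nu\rho\epsilon .
\end{equation}
Take expectations in~(\ref{eq:path}). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}
We use the Azuma--Hoeffding inequality~\cite{hoeffding} in the following form.
If each term of an adapted sequence $X_1,\dots,X_T$ lies in a fixed interval of
length $2M$, then $\sum_t(X_t-\E_tX_t)\le M\sqrt{2T\ln(1/\gamma)}$ with
probability at least $1-\gamma$.

\begin{proof}
As before, we may assume $\eta d\le1/2$ and $\delta\le1/2$. By~(\ref{eq:X}),
$X_t$ is within $1+\epsilon+d\nu\rho$ of the constant $-\theta_t^\top u$. So
by~(\ref{eq:path}) and~(\ref{eq:mean}), with probability at least $1-\gamma$,
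\[
\Reg\le B-2d\sqrt\nu\rho\epsilon T+(1+\epsilon+d\nu\rho)\sqrt{2T\ln(1/\gamma)} .
\]
The hypothesis says exactly that
$d\nu\rho\sqrt{2T\ln(1/\gamma)}\le2d\sqrt\nu\rho\epsilon T$. \qed
\end{proof}

\section{Lower bound}\label{sec:lower}
The proof of Theorem~2 in~\cite{cht} applies their Lemma~8 to each run.
However, the proof of that lemma treats a sum of conditional expectations, taken
at different times, as one expectation of the sum. This yields a bound on the
mean only, and leaves out the fluctuations of $g_t^\top(u'-x'_t)$. We show that
these can dominate the regret.

\begin{theorem}\label{thm:lower}
Let $d=D=1$, $G=2$ and $\R(x,s)=-\ln(s-x)-\ln(s+x)$, so that $\nu=2$. There is
an absolute constant $p>0$ with the following property. In each case below and
for all large $T$ divisible by $10$, there is a fixed sequence of linear losses
on which, with probability at least $p$, Algorithm~\ref{alg:main} has
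\begin{enumerate}
\item[(a)] $\Reg\ge T/(3\sqrt{\ln T})$, if $\epsilon=0$;
\item[(b)] $\Reg\ge\frac12\sqrt{T/\epsilon}$, if $\epsilon=\epsilon(T)$
satisfies $\epsilon T\to\infty$ and $\epsilon^2T\to0$.
\end{enumerate}
\end{theorem}

For $\gamma=p/2$ we have $B_\gamma=\mathcal O(\sqrt\epsilon\,T+\sqrt T\ln^2T)$,
which is of smaller order in both cases. Hence Theorem~2 of~\cite{cht} is
false, and the order $T^{-1/2}$ in our condition on $\epsilon$ cannot be
lowered. The algorithm of~\cite{cht2}, with barrier $-\ln(1-x^2)$ and $\nu=2$,
has the same iterates. So (a) also refutes its high-probability bound for zero
perturbation budget. We make no attempt to optimize $p$.

\begin{proof}
Let $\psi(x)=-\ln(1-x^2)$, so that $\psi''\ge2$. The algorithm plays
$y_t=x_t+\xi_t/\sqrt{\psi''(x_t)}$ with independent uniform signs $\xi_t$.
Since $\A_t^{-1}\mu_t=\nabla^2\R(x'_t)(y'_t-x'_t)$, the first coordinate of
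$g_t$ is $\theta_t(1+\tau_t\xi_t)$, where
\[
\tau_t=x_t\sqrt{\psi''(x_t)}=\psi'(x_t)\sqrt{(1+x_t^2)/2}.
\]
Define $z_1=0$ and $z_{t+1}=z_t-\eta\theta_t(1+\tau_t\xi_t)$. Then $x_t$
minimizes $\psi(x)-z_tx$ over $|x|\le1-\delta$. Thus $\psi'(x_t)$ is $z_t$
clipped to $[-\Lambda,\Lambda]$, where $\Lambda=\psi'(1-\delta)\sim1/\delta$.

\smallskip
\emph{(a)} Here $\eta=\sqrt{\ln T/T}$ and $\Lambda\sim T^2$. Let $n=T/10$,
$b=\sqrt{5/n}$ and $\theta=b/\eta=\sqrt{50/\ln T}$. For large $T$ we have
$b,\theta<1$. Take $\theta_t=-\theta$ for $t\le n$ and $\theta_t=\theta$ for
$t>n$. Then
\begin{equation}\label{eq:rec}
z_{t+1}=z_t(1\pm bc_t\xi_t)\pm b ,
\end{equation}
with plus signs for $t\le n$ and minus signs afterwards. The coefficient
$c_t\in[0,1]$ is determined by $z_t$, and $c_t^2\ge1/2$ if $|z_t|\le\Lambda$.

We first show that $z_{T+1}>0$ with constant probability. Since
$\E_t(1\pm bc_t\xi_t)^4\le e^{6b^2}$, we have
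$\|z_{t+1}\|_{L^4}\le e^{3b^2/2}\|z_t\|_{L^4}+b$. As $b^2T=50$, this gives
\[
\|z_t\|_{L^4}\le e^{75}bT=\mathcal O(\sqrt T)\qquad(t\le T+1).
\]
Let $z_t^+=\max\{z_t,0\}$ and $m_t=\|z_t^+\|_{L^2}$. For large $T$,
\[
\E[(c_tz_t^+)^2]\ge\tfrac12\big(m_t^2-\E[z_t^4]/\Lambda^2\big)\ge\tfrac12(m_t^2-1).
\]
By~(\ref{eq:rec}), $z_{t+1}^++b\ge z_t^+(1\pm bc_t\xi_t)\ge0$, and therefore
\[
(m_{t+1}+b)^2\ge m_t^2+\tfrac12b^2(m_t^2-1).
\]
If $bm_t\ge5$, the right side is at least $(m_t+b)^2$, so $m_{t+1}\ge m_t$.
Since $m_{n+1}\ge\E[z_{n+1}]=bn=5/b$, induction gives $m_{T+1}\ge bn$. By the
Cauchy--Schwarz inequality,
\[
\Prob(z_{T+1}>0)\ge m_{T+1}^4/\E[z_{T+1}^4]\ge10^{-4}e^{-300}=:p .
\]

By~(\ref{eq:rec}), $z_t\ge0$ up to time $n+1$, and after that a negative value
stays negative. So $z_{T+1}>0$ implies $x_t\ge0$ and $y_t\ge-1/\sqrt2$ for all
$t$. The player's total loss is then at least $-\theta n(1+9/\sqrt2)$, while
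the point $-1$ has total loss $-8\theta n$. Hence
$\Reg\ge0.6\,\theta n\ge T/(3\sqrt{\ln T})$.

\smallskip
\emph{(b)} Let $\tau\sim1/\delta$ be the value of $\tau_t$ at $x_t=1-\delta$.
Then $|\tau_t|\le\tau$, with equality if $|z_t|\ge\Lambda$. Put
$m=\tau\sqrt T\sim\sqrt{T/\epsilon}$. The hypotheses give $m=o(T)$ and
$\Lambda/\eta=o(m)$. Let $n=\lfloor(T-m)/2\rfloor$, and take $\theta_t=-1$ for
$t\le n$ and $\theta_t=1$ for $t>n$. Write
\[
z_t/\eta=W_t+N_t,\qquad W_t=-\sum_{s<t}\theta_s,\qquad
N_t=-\sum_{s<t}\theta_s\tau_s\xi_s .
\]
Let $k=\lceil\sqrt{mT}\rceil$, so that $m\ll k\ll T$. By Kolmogorov's maximal
inequality for martingales, with probability tending to one,
\begin{equation}\label{eq:max}
\max_t|N_t|\le k/2\qquad\text{and}\qquad\max_{t>T-k}|N_t-N_{T+1}|\le m/2 .
\end{equation}
The sequence $W_t$ takes each integer value at most twice. So on this event
$|z_t|\ge\Lambda$ in all but $\mathcal O(k)$ rounds, and
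$\sum_t\tau_t^2/m^2\to1$ in probability.

The martingale central limit theorem~\cite[Chapter~3]{hh} gives a standard
normal limit when the increments are bounded by constants tending to zero and
the sum of their conditional variances tends to one in probability. It applies
to $N_{T+1}/m$. Thus, for large $T$, (\ref{eq:max}) and $N_{T+1}\ge2m$ hold
together with probability at least $0.02$.

On this event, consider $n<t\le T$, for which $W_t\ge T-t-m-1$. We get
$z_t/\eta\ge k/2-m-1$ if $t\le T-k$, and $z_t/\eta\ge m/2-1$ otherwise. Both
exceed $\Lambda/\eta$, so $x_t=1-\delta$ for all $t>n$, and hence
$\sum_t\theta_tx_t\ge0$. The point $-1$ has total loss at most $-m$. Finally,
$\sum_t\theta_t(y_t-x_t)$ has mean zero and variance at most $T=o(m^2)$. By
Chebyshev's inequality, $\Reg\ge3m/4$ with probability at least $0.01$ for
large $T$. \qed
\end{proof}

\section{Conclusion}
The expected regret bound of~\cite{cht} follows from one inequality for the
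barrier and one cone inclusion. The same argument gives their high-probability
bound for $\epsilon$ of order at least $T^{-1/2}$, and this order is sharp. To
cover every $\epsilon$, the algorithm or its parameters must change. The
appendix gives one way to do so.

\appendix
\section{Appendix}
Nothing above depends on this appendix.

\subsection{A high-probability bound for every $\epsilon$}
Rescale the actions so that $\K$ is the unit ball; this does not change the
regret. Algorithm~\ref{alg:ball} uses the radial potential and the
explore-or-exploit sampling of Bubeck et al.~\cite{bck}. Cancelling the
variance by a linear bias goes back, on the ball, to Abernethy and
Rakhlin~\cite{ar}. Mayo~\cite{mayo} produces this bias by contracting the
cumulative estimate when a test is triggered. Because our $\theta_t$ are fixed
in advance, a constant contraction is enough. Unlike Algorithm~\ref{alg:main},
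the algorithm needs $\gamma$ but not $\epsilon$.

\begin{algorithm}[h]
\caption{Discounted estimates on the unit ball}\label{alg:ball}
\begin{algorithmic}[1]
\Require $T\ge3$, $\gamma\in(0,1)$
\State Let $\ell=\ln(2/\gamma)$, $\lambda=\frac1{10}\sqrt{\ell/T}$ and
$c=2\sqrt{dT/\ln T}$.
\State Let $q=\min\{1,24\lambda\}$, $\beta=64\lambda/c$ and $L_1=0$.
\For{$t=1,\dots,T$}
\State Let $S_t=c+\|L_t\|$ and $p_t=q+(1-q)c/S_t$.
\State With probability $p_t$, explore: draw $\xi_t$ uniformly from
$\{\pm1\}^d$, play $y_t=\xi_t/\sqrt d$ and set $g_t=d f_t(y_t)y_t/p_t$.
\State Otherwise play $y_t=-L_t/\|L_t\|$ and set $g_t=0$.
\State Update $L_{t+1}=(L_t+g_t)/(1+\beta)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ball}
With probability at least $1-\gamma$, Algorithm~\ref{alg:ball} satisfies
\begin{equation}\label{eq:ball}
\Reg\le4\sqrt{dT\ln T}+4\sqrt d\,\epsilon T+24\sqrt{T\ln(2/\gamma)} .
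\end{equation}
On the same event, $\Reg\le5B_\gamma$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ball}}
\begin{proof}
We may assume $\sqrt d\,\epsilon\le1/2$, $d\le c$ and $q=24\lambda$, since
otherwise the right side of~(\ref{eq:ball}) exceeds $2T$. Then
$\|\theta_t\|\le1+\epsilon\le3/2$. With $x^\circ$ as in Section~5.3, let
$u=(1-1/T)x^\circ$, $x_t=-L_t/S_t$ and $w_t=u-x_t$.

\smallskip
\emph{The potential.} Let $F(L)=\|L\|-c\ln(1+\|L\|/c)+L^\top u$. This function
is convex, with $F(0)=0$ and $\nabla F(L_t)=w_t$. Also $F\ge-c\ln T$, because
$\ln(1+s)\le\ln T+s/T$ for $s\ge0$. Its first two terms form a concave function
of $\|L\|^2$ with derivative $1/(2c+2\|L\|)$. Hence
\[
F(L_t+g_t)\le F(L_t)+Y_t,\qquad Y_t=g_t^\top w_t+\|g_t\|^2/(2S_t).
\]
By convexity, $F((1+\beta)L_t)\ge F(L_t)+\beta L_t^\top w_t$. Since
$S_t(1-\|x_t\|)=c$,
\[
L_t^\top w_t=\tfrac12S_t\big(\|w_t\|^2+\|x_t\|^2-\|u\|^2\big)
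\ge\tfrac12S_t\|w_t\|^2-c .
\]
As $L_t+g_t=(1+\beta)L_{t+1}$, these inequalities telescope to
\begin{equation}\label{eq:tele}
\sum_{t=1}^T\Big(Y_t-\tfrac\beta2S_t\|w_t\|^2\Big)\ge-c\ln T-64\lambda T .
\end{equation}

\emph{One round.} Without exploration, $Y_t=0$. With exploration, $Y_t=Z/p_t$,
where
\[
Z=P\Big(\xi_t^\top w_t+\frac{dP}{2p_tS_t}\Big),\qquad
P=\theta_t^\top\xi_t+\sqrt d\,\sigma_t(y_t).
\]
Let $\E'$ denote expectation given the past and exploration in round $t$.
Expanding the power and comparing with Gaussian moments gives
$\E'(v^\top\xi_t)^{2k}\le(2k-1)!!\,\|v\|^{2k}$. By Minkowski's inequality,
$\E'P^{2k}\le(2k-1)!!\,4^k$. Put $\omega=\|w_t\|+d/c\le3$. Since $p_tS_t\ge c$,
the Cauchy--Schwarz and Minkowski inequalities give
\begin{align*}
\E'Z&\le\theta_t^\top w_t+2\sqrt d\,\epsilon+2d/c,\\
\E'|Z|^k&\le(2k-1)!!\,(2\omega)^k\le\tfrac12k!\,(4\omega)^k .
\end{align*}
As $p_t\ge24\lambda$, we have $4\omega\lambda/p_t\le1/2$. Summing the
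exponential series yields
\[
\E_te^{\lambda Y_t}=1+p_t\big(\E'e^{\lambda Z/p_t}-1\big)
\le\exp\big(\lambda\E'Z+16\lambda^2\omega^2/p_t\big).
\]
Moreover, the two lower bounds on $p_t$ give
\[
\frac{16\lambda\omega^2}{p_t}\le\frac{32\lambda}{p_t}\Big(\|w_t\|^2+\frac{d^2}{c^2}\Big)
\le\frac\beta2S_t\|w_t\|^2+\frac{2d}c .
\]
So $U_t=Y_t-\frac\beta2S_t\|w_t\|^2-\theta_t^\top w_t-2\sqrt d\,\epsilon-4d/c$
satisfies $\E_te^{\lambda U_t}\le1$.

\smallskip
\emph{Summation.} By Markov's inequality, $\sum_tU_t\le\ell/\lambda$ with
probability at least $1-\gamma/2$. Together with~(\ref{eq:tele}), this gives
\[
\sum_{t=1}^T\theta_t^\top(x_t-u)
\le c\ln T+\frac{4dT}c+64\lambda T+\frac\ell\lambda+2\sqrt d\,\epsilon T .
\]
Since $\E_ty_t=(1-q)x_t$, the Azuma--Hoeffding inequality gives
$\sum_t\theta_t^\top(y_t-x_t)\le36\lambda T+\frac32\sqrt{2T\ell}$ with
probability at least $1-\gamma/2$. Passing from $u$ to $x^\circ$ and restoring
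the perturbations adds at most $\frac32+2\epsilon T$. Now~(\ref{eq:ball})
follows from $c\ln T+4dT/c=4\sqrt{dT\ln T}$,
$100\lambda T+\ell/\lambda=20\sqrt{T\ell}$ and
$\frac32\sqrt{2T\ell}+\frac32\le4\sqrt{T\ell}$.

\smallskip
\emph{Comparison with $B_\gamma$.} If $\delta>1/2$, then $\Reg\le2T\le B$, so
let $\delta\le1/2$. Since $T\ge3$, we have $C\ge2$, and the last term
of~(\ref{eq:ball}) is at most $5(B_\gamma-B)$. The other two terms sum to at
most $2B$. This is clear if $\epsilon=0$. If $\epsilon=\delta^2$, the inequality
$\ln T\le2\ln(1/\delta)+\delta^2T$ bounds their sum by
$4\sqrt{2dT\ln(1/\delta)}+6\sqrt d\,\delta T$, whereas
$B\ge4d\sqrt{T\ln(1/\delta)}+3d\delta T$. \qed
\end{proof}

\end{document}
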